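# On Ovals That a Distant Dubins Vehicle Joins Equally Fast in Both Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A distant Dubins vehicle needs the same minimum time to join a circle tangentially clockwise as counter-clockwise. This paper asks whether, for a fixed minimum turning radius, this property characterizes circles among smooth ovals. It does not. Near every circle, and for every sufficiently large $N$, there are uncountably many noncircular real-analytic ovals with $N$-fold symmetry for which the two minimum times are exactly equal at all sufficiently distant positions and all headings. The proof reduces a small divisor problem to a contraction. A sharp threshold is also found for the opposite behaviour. If a dimensionless measure of the variation of curvature, called the steepness, is less than 1, then the two times tie somewhere on every sufficiently large circle around the target. In contrast, there are ovals of steepness arbitrarily close to 1 for which one direction is strictly faster from all sufficiently distant configurations.

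## 1 Introduction

A Dubins vehicle moves forward in the plane at unit speed with turning radius at least $\rho$. It is the standard model of a fixed-wing aircraft in level flight. Dubins [1] proved that a shortest path between two configurations has type CSC or CCC, possibly with pieces missing, where C is an arc of radius $\rho$ and S is a segment.

To start patrolling a route, the vehicle must reach it with a tangential heading. Straight routes were treated by Souères, Balluchi and Bicchi [2]. Circles of radius $\rho$ were treated by Balluchi and Souères [3] and by Manyam et al. [4], and circles of any radius by Chen [5]. For a circle, the segment of an optimal CSC path is aimed at the centre. Chen observed [5, Section 4.1] that the last arc can therefore turn either way at the same cost. Hence a distant vehicle joins a circle equally fast in both directions.

Call an oval with this property *ambidextrous*. Whether an ambidextrous oval must be a circle appears not to have been asked. The argument for the circle uses a mirror symmetry for every direction of approach, which no other oval has.

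The closest questions come from convex geometry. Tabachnikov [6] found an oval around which one can walk with the right tangent segment always shorter than the left, and equality of the two segments was studied in [7]. Other properties of the circle are shared by Wegner's floating bodies [8] and Gutkin's billiard tables [9]. Gutkin's equation $\tan k\beta=k\tan\beta$ also appears below. Those examples are given by explicit formulas, whereas the present question leads to a nonlinear equation with small divisors.

In this paper, noncircular real-analytic ambidextrous ovals are constructed near every circle, for every fixed $\rho$ (Theorem 2). The equality of times is exact outside a bounded region. Two known ideas are adapted in the proof. One is Herman's [10]: differentiating a conjugacy equation can compensate for the derivatives lost to small divisors. The other is Lyapunov–Schmidt reduction at strongly nonresonant frequencies, as in Bambusi [11].

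It is also shown that ties between the two directions are unavoidable when the curvature of the oval varies slowly enough (Theorem 1), and that the constant in this condition is optimal (Theorem 3).

## 2 Problem formulation

### 2.1 Optimal control problem

The position $X\in\mathbb R^2$ and heading $\psi$ satisfy
$$\dot X=(\cos\psi,\sin\psi),\qquad |\dot\psi|\le 1/\rho .$$
Write $\mathbf n(\phi)=(\cos\phi,\sin\phi)$ and $\mathbf t(\phi)=(-\sin\phi,\cos\phi)$. An *oval* is a smooth closed convex curve of positive curvature. Let $\gamma(\phi)$ be its point with outer normal $\mathbf n(\phi)$. Then $\gamma'=R\,\mathbf t$, where $R>0$ is the radius of curvature.

**Problem 1.** Find the minimum time $T_\pm(X,\psi)$ needed to reach some point $\gamma(\phi)$ with velocity $\pm\mathbf t(\phi)$.

The sign $+$ means counter-clockwise arrival, and the oval is not an obstacle. The oval is *ambidextrous* if $T_+(X,\psi)=T_-(X,\psi)$ for all $\psi$ and all $X$ outside some bounded set. A restriction on $X$ is necessary, since on the oval one time can vanish without the other.

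Define
$$B(\phi)=\arcsin\frac{\rho}{\rho+R(\phi)},\qquad 
\mu=\max|B'|=\max\frac{\rho\,|R'|}{(R+\rho)\sqrt{R^2+2\rho R}} .$$
The number $\mu$ is the *steepness* of the oval. From now on, lengths are scaled so that $\rho=1$.

### 2.2 Necessary conditions

By the Arzelà–Ascoli theorem, optimal paths exist and $T_\pm$ are lower semicontinuous. An arc displaces the vehicle by at most 2. Hence Dubins' theorem shows that, for large $|X|$, every optimal path is of type CSC. Its segment has positive length, while its arcs may be trivial.

Let the segment have direction $-\mathbf n(\theta)$. For suitable real representatives of $\psi$ and $\phi$, the signed angles of the two arcs are
$$a_0=\theta+\pi-\psi,\qquad a_1=\phi-\theta\mp\pi/2 .$$
Put $G(a)=|a|-\sin|a|$, which is a $C^2$ function, and
$$L_\pm(\theta,\phi)=(X-\gamma(\phi))\cdot\mathbf n(\theta)+G(a_0)+G(a_1).$$

**Lemma 1.** *These data describe a CSC path with a segment of positive length if and only if $\partial_\theta L_\pm=0$ and $\partial_\theta^2L_\pm<0$. The length of the path is then $L_\pm$. If the path is optimal, then also $\partial_\phi L_\pm=0$.*

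*Proof.* We have $G'(a)=\operatorname{sgn}(a)(1-\cos a)$ and $G''(a)=\sin|a|$. Let $\ell$ be the length of the segment. Projecting on $\mathbf t(\theta)$ and $\mathbf n(\theta)$ shows that the path ends at $\gamma(\phi)$ exactly when
$$(X-\gamma)\cdot\mathbf t(\theta)+G'(a_0)-G'(a_1)=0,\qquad (X-\gamma)\cdot\mathbf n(\theta)=\ell+\sin|a_0|+\sin|a_1| .$$
These equations say that $\partial_\theta L_\pm=0$ and $\partial_\theta^2L_\pm=-\ell$. The second also gives $L_\pm=\ell+|a_0|+|a_1|$.

By the implicit function theorem, the path persists when $\phi$ varies, and its length has derivative $\partial_\phi L_\pm$. This derivative vanishes at an optimum. $\square$

## 3 Characterization of the minimum times

The influence of the oval on a distant vehicle is described by the two Lipschitz functions
$$h_\pm(\theta)=\max_{0\le s\le\pi/2}\big\{\gamma(\theta\pm s)\cdot\mathbf n(\theta)+\cos s+s\big\}.\tag{1}$$
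The derivative in $s$ of the expression in braces is
$$1-\big(1+R(\theta\pm s)\big)\sin s .\tag{2}$$
It is positive at $0$ and negative at $\pi/2$. Thus every maximizer is interior and satisfies $s=B(\theta\pm s)$.

Let $g$ be the $2\pi$-periodic function equal to $G$ on $[-\pi,\pi]$. Note that $g\le G$.

**Lemma 2.** *For any oval and $X=|X|\,\mathbf n(\theta_0)$,*
$$T_\pm(X,\psi)=|X|+g(\theta_0+\pi-\psi)+\frac\pi2-h_\pm(\theta_0)+O(1/|X|),\tag{3}$$
*uniformly in $\theta_0$ and $\psi$. For large $|X|$, the functions $T_\pm$ are continuous and every optimal path satisfies $\phi=\theta\pm B(\phi)$.*

*Proof.* For $s\in\mathbb R$, write
$$L_\pm(\theta,\theta\pm s)=X\cdot\mathbf n(\theta)+G(a_0)+K(\theta,s),\qquad K=G(\pi/2-s)-\gamma(\theta\pm s)\cdot\mathbf n(\theta).$$
On $[0,\pi/2]$, the function $\pi/2-K$ is the expression in (1). On $[\pi/2,\pi]$, both terms of $K$ increase with $s$. Outside $[0,\pi]$, each term is at least its value at $s=0$. Hence $\min_sK=\pi/2-h_\pm(\theta)$. By compactness in $\theta$, all values with $s\notin(0,\pi/2)$ exceed this minimum by at least a fixed $c>0$.

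For the upper bound, choose the representative of $\psi$ with $|\theta_0+\pi-\psi|\le\pi$. Put $\phi=\theta_0\pm s_0$, where $s_0$ minimizes $K(\theta_0,\cdot)$. Then $L_\pm(\theta,\phi)-|X|\cos(\theta-\theta_0)$ has bounded first and second derivatives in $\theta$. So $L_\pm(\cdot,\phi)$ has a nondegenerate local maximum at $\theta_0+O(1/|X|)$. Lemma 1 gives a path whose length is the right side of (3).

Conversely, an optimal path has $\theta=\theta_0+O(1/|X|)$, because its arcs and its endpoint contribute bounded displacements. The inequalities $G\ge g$ and $K\ge\pi/2-h_\pm$ give the lower bound. For large $|X|$, the gap $c$ forces $0<s<\pi/2$. Then $\partial_\phi L_\pm=0$ and (2) give $s=B(\phi)$.

Finally, by the implicit function theorem an optimal path persists as an admissible path when $(X,\psi)$ varies. So $T_\pm$ are also upper semicontinuous. $\square$

For a circle of radius $r$, the last arc has angle $\pi/2-B=\arccos\frac1{1+r}$, in agreement with [5, Lemma 2].

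If $\mu<1$, the equations $\theta=\phi_\pm\mp B(\phi_\pm)$ define smooth increasing functions $\phi_\pm(\theta)$. In this case the asymptotic formula (3) yields an exact criterion.

**Lemma 3.** *Assume $\mu<1$. Then*
$$h_\pm+h_\pm''=\Big(B+\frac{\cot B}{1\mp B'}\Big)\circ\phi_\pm ,\tag{4}$$
*and the oval is ambidextrous if and only if $h_+=h_-$.*

*Proof.* Put $Y=\gamma+\mathbf n$, so that $Y'=\mathbf t/\sin B$. The maximizer in (1) is unique, and
$$h_\pm=Y(\phi_\pm)\cdot\mathbf n(\theta)\pm(\phi_\pm-\theta).$$
This expression is stationary in $\phi_\pm$, so $h_\pm'=Y(\phi_\pm)\cdot\mathbf t(\theta)\mp1$. Differentiating again gives
$$h_\pm''=-Y(\phi_\pm)\cdot\mathbf n(\theta)+\phi_\pm'\cot B(\phi_\pm),$$
which proves (4).

By (3), an ambidextrous oval has $h_+=h_-$. Conversely, if $h_+=h_-$, then
$$L_\pm(\theta,\phi_\pm(\theta))=X\cdot\mathbf n(\theta)+G(a_0)+\pi/2-h_\pm(\theta)$$
is the same function of $\theta$ for both signs. Since $\partial_\phi L_\pm=0$ at $(\theta,\phi_\pm(\theta))$, the partial derivatives $\partial_\theta L_\pm$ at these two points also agree.

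For large $|X|$, an optimal path for $T_+$ has data $(\theta,\phi_+(\theta))$ by Lemma 2. At $(\theta,\phi_-(\theta))$ we therefore have $L_-=T_+$, $\partial_\theta L_-=0$ and $\partial^2_\theta L_-=-|X|+O(1)<0$. Lemma 1 gives $T_-\le T_+$. Exchanging the signs gives equality. $\square$

**Theorem 1.** *Assume $\mu<1$. For all sufficiently large $d$ and every heading $\psi$, the circle $|X|=d$ contains at least two points at which $T_+=T_-$.*

*Proof.* Integrate (4), using $d\theta=(1\mp B')\,d\phi$. For both signs,
$$\int_0^{2\pi}h_\pm\,d\theta=\int_0^{2\pi}(B+\cot B)\,d\phi .$$
Hence $h_+-h_-$ either vanishes identically or takes both signs. In the first case, apply Lemma 3. In the second, Lemma 2 shows that $T_+-T_-$ is continuous and takes both signs on the circle. $\square$

## 4 Analytic ambidextrous ovals

In this section the equation $h_+=h_-$ is solved near a circle of given radius $r>0$. The oval is parametrized so that the map $\phi_-\mapsto\phi_+$ becomes a translation.

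### 4.1 Difference equations

Let $N\ge2$ and $m$ be integers, let $0<\beta<\pi/2$, and put
$$\lambda=1/N,\qquad\kappa=\cot\beta,\qquad \omega=N\beta-m\pi .$$
For a $2\pi$-periodic function $f(x)$, let $\langle f\rangle$ be its mean, and write
$$f^\pm(x)=f(x\pm\omega),\qquad\Sigma f=f^++f^-,\qquad\Delta f=f^+-f^- .$$
Given functions $b$ and $p$, put $k=\cot(\beta+\lambda b)$ and
$$A=-\frac2{\Sigma k}\Big[\frac{\Delta k}\lambda\Big(1-\frac{\Delta p}2\Big)+(1-p^+)(1+p^-)\Delta b\Big],\tag{5}$$
$$M=\frac2\lambda\operatorname{artanh}\frac{\lambda A}{2-\Delta p},\qquad E=\Sigma p-\lambda A .\tag{6}$$

**Lemma 4.** *Let $b,p,w$ be real-analytic and $2\pi$-periodic, with $0<\beta+\lambda b<\pi/2$, $|p|<1$, $w>0$, $\langle b\rangle=0$ and $\langle w\rangle=1$. Suppose that*
$$b'=wp,\qquad\Delta\log w=\lambda M,\qquad E=0 .$$
*Put $y(x)=\int_0^xw$. Then $B(\lambda y(x))=\beta+\lambda b(x)$ defines a real-analytic ambidextrous oval with $N$-fold symmetry and steepness $\max|p|$. Its map $\phi_-\mapsto\phi_+$ is conjugate to the rotation by $2\beta$.*

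*Proof.* The function $R=1/\sin B-1$ is positive, analytic and $2\pi/N$-periodic. Thus $\gamma'=R\,\mathbf t$ defines an oval with $N$-fold symmetry, whose centre we place at the origin. Also $B'(\lambda y(x))=p(x)$, so $\mu=\max|p|<1$.

Multiplying $E=0$ by $\Sigma k/2$ gives
$$k^+(1+p^-)-k^-(1-p^+)+\lambda(1-p^+)(1+p^-)\Delta b=0 ,$$
that is,
$$\lambda b^++\frac{k^+}{1-p^+}=\lambda b^-+\frac{k^-}{1+p^-}.\tag{7}$$
Since $\lambda A=\Sigma p$, the equation for $w$ reads $w^+/w^-=(1+p^-)/(1-p^+)$. Equivalently, $\Delta w=\Sigma b'$. Integrating and comparing means gives $\Delta y=2\omega+\Sigma b$.

The angles $\phi_+=\lambda y(x+\omega)+2\pi m\lambda$ and $\phi_-=\lambda y(x-\omega)$ therefore satisfy
$$\phi_+-B(\phi_+)=\phi_-+B(\phi_-).$$
Their common value $\theta$ ranges over $\mathbb R$. In the coordinate $\lambda x$, the map $\phi_-\mapsto\phi_+$ is translation by $2\lambda(\omega+m\pi)=2\beta$.

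By (4) and (7), the difference $h_+-h_-$ solves $f''+f=0$. It has period $2\pi/N$, so it vanishes. Lemma 3 completes the proof. $\square$

### 4.2 Choice of parameters

Put $\beta_0=\arcsin\frac1{1+r}$, $\kappa_0=\cot\beta_0$ and $\varepsilon_0=N^{-1/4}$. Let $\zeta\in(0,1)$ be any of the uncountably many irrationals whose partial quotients are all 1 or 2. The standard estimates for continued fractions give
$$\operatorname{dist}(i\zeta,\mathbb Z)\ge\frac1{4i}\qquad(i=1,2,\dots).$$
Choose $\xi\in\zeta+\mathbb Z$ within distance 1 of $\frac{\pi N}{2\kappa_0}\big(1+\frac{\varepsilon_0^2}{8\kappa_0^2}\big)$, and set
$$\delta=\frac\pi{2\xi},\qquad\omega=\frac\pi2-\delta .$$
Finally, choose $m$ so that $\beta=(\omega+m\pi)/N$ is within $\pi/N$ of $\beta_0$. Then
$$\frac{\lambda\kappa}\delta=1+\frac{\varepsilon_0^2}{8\kappa^2}+O(\lambda).\tag{8}$$
In the rest of this section and in the Appendix, $N$ is large and all constants depend only on $r$.

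**Lemma 5.** *For $j\ge1$, both $\lambda/|\sin j\omega|$ and $\lambda/|\cos j\omega|$ are at most $Cj$. The numbers $\nu_j=\lambda\kappa\tan(j\omega)/j$ satisfy $|\nu_j|\le1/2$ for $j\ge2$.*

*Proof.* Both $|\sin j\omega|$ and $|\cos j\omega|$ are at least
$$\tfrac12|\sin2j\omega|=\tfrac12|\sin(\pi j/\xi)|\ge|j/\xi-i|,$$
where $i$ is the integer nearest to $j/\xi$. If $i\ge1$, then $i\le2j/\xi$, so $|j/\xi-i|\ge1/(4i\xi)\ge1/(8j)$. Thus both quantities are at least $\min\{j/\xi,\,1/(8j)\}$. This proves the first claim, since $\lambda\xi$ is bounded.

For $j\ge2$ it also gives $|\nu_j|\le\lambda\kappa\max\{\xi/4,8\}$, and this bound tends to $\pi/8<1/2$. $\square$

The relation $\nu_j=1$ is Gutkin's equation $\tan(jN\beta)=jN\tan\beta$. The parameters make it nearly true for $j=1$ and uniformly false for $j\ge2$.

### 4.3 Reduction to a contraction

By Lemma 5, inverting $\Sigma$ or $\Delta$ costs one derivative. To recover it, the equation $E=0$ is differentiated twice.

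For the moment, regard $b^\pm,p^\pm$ and two further symbols $q^\pm$ as six independent variables. Define
$$V=\sum_\pm e^{\pm\lambda M/2}\Big(p^\pm\frac\partial{\partial b^\pm}+q^\pm\frac\partial{\partial p^\pm}\Big),\qquad c_\pm=e^{\pm\lambda M}\frac{\partial E}{\partial p^\pm},$$
$$F=-\frac{V^2E}\lambda,\qquad Z=\frac1\lambda\log\frac{c_+}{c_-} .$$
Three properties of these functions are needed.

1. They extend analytically to $\lambda=0$. For $A$ and $M$ this follows from (5) and (6). For $F$ and $Z$, note that at $\lambda=0$ we have $VE=\Sigma q$, $V^2E=0$ and $c_\pm=1$. Hence all of them are analytic and bounded on a neighbourhood of the origin that does not depend on $N$ or $\zeta$.

2. The functions $A,M,F,Z$ vanish at the origin, and $c_\pm=1$ there. Only $F$ depends on $q^\pm$. The linear parts of $A$ and $M$ are both $\kappa\Delta b$, and that of $F$ is $\kappa\Delta q$.

3. The involution $(b^\pm,p^\pm,q^\pm)\mapsto(b^\mp,-p^\mp,q^\mp)$ changes the signs of $A,M,E$ and of the vector field $V$. It therefore exchanges $c_+$ and $c_-$, and changes the signs of $F$ and $Z$. So $A,M,E,F,Z$ are odd functions of $x$ whenever $b,q$ are even and $p$ is odd.

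Let $\mathcal X^n$ be the Banach algebra of real $2\pi$-periodic functions with finite norm
$$\sum_{j\in\mathbb Z}|\hat f_j|(1+|j|)^ne^{|j|}.$$
Its elements are real-analytic, and translations act isometrically. By Lemma 5, the operators $\lambda\Sigma^{-1}$ and $\lambda\Delta^{-1}$ are uniformly bounded from the odd functions in $\mathcal X^{n+1}$ to $\mathcal X^n$. The first produces odd functions, and the second produces even functions of mean zero.

The unknown is
$$u=(z,\eta,\chi)\in\mathcal X^0\times\mathcal X^1\times\mathcal X^1,$$
where $z$ is odd and $\eta,\chi$ are even with mean zero. For small $u$, put $w=e^\eta/\langle e^\eta\rangle$ and $v=e^{-\chi}z$. Define $q,p,b$ successively by
$$q'=wv,\quad\langle wq\rangle=0;\qquad p'=wq,\quad\langle p\rangle=0;\qquad b'=wp,\quad\langle b\rangle=0 .\tag{9}$$
Then $q\in\mathcal X^1$ is even, $p\in\mathcal X^2$ is odd, and $b\in\mathcal X^2$ is even. Put $\Lambda=(c_+c_-)^{1/2}e^{-\Sigma\chi/2}$, which is even and positive, and
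$$\mathcal F(u)=\big(\lambda\Sigma^{-1}(F/\Lambda),\ \lambda\Delta^{-1}M,\ \lambda\Delta^{-1}Z\big).$$
Here $F/\Lambda\in\mathcal X^1$, while $M,Z\in\mathcal X^2$ because they do not involve $q$. Thus $\mathcal F(u)$ lies in the same space as $u$, and no derivative is lost.

Let $\Pi$ delete the $\sin x$ term of the first component, and let $\mathbf e=(\sin x,0,0)$.

**Lemma 6.** *There is $\varepsilon_1>0$, depending only on $r$, such that for $0\le\varepsilon\le\varepsilon_1$ the equation*
$$u=\varepsilon\mathbf e+\Pi\mathcal F(u)\tag{10}$$
*has a solution that is continuous in $\varepsilon$ and satisfies*
$$\|u\|=O(\varepsilon),\qquad z=\varepsilon\sin x+O(\varepsilon^2)\ \text{ in }\mathcal X^0,\qquad\max|E|=O(\lambda\varepsilon).$$
*If the number*
$$\Phi(\varepsilon)=\frac1{\pi\lambda}\int_0^{2\pi}E\sin x\,dx$$
*vanishes, then $E\equiv0$.*

*Proof.* By properties 1 and 2, $\mathcal F$ is analytic and uniformly bounded on a fixed ball of the complexified space, and $\mathcal F(0)=0$. Cauchy's estimates give $\mathcal F=\mathcal L+\mathcal Q$, where $\mathcal L$ is linear and uniformly bounded and, on a smaller ball,
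$$\|\mathcal Q(u)-\mathcal Q(\tilde u)\|\le C(\|u\|+\|\tilde u\|)\,\|u-\tilde u\| .$$

By (9), $\mathcal Lu$ depends only on $z$. Its first component is $\lambda\kappa\Sigma^{-1}\Delta\partial_x^{-1}z$, and this operator multiplies $\sin jx$ by $\nu_j$. Hence $I-\Pi\mathcal L$ is triangular, and its inverse is uniformly bounded by Lemma 5. Equation (10) becomes
$$u=(I-\Pi\mathcal L)^{-1}\big(\varepsilon\mathbf e+\Pi\mathcal Q(u)\big).$$
For small $\varepsilon$, the right side is a uniform contraction of a small fixed ball. This gives the solution, its continuity, and the estimates for $u$ and $z$.

Written out, (10) says that for some number $\tau=O(\varepsilon)$,
$$\Delta\log w=\lambda M,\qquad\Delta\chi=\lambda Z,\qquad\Sigma z-\lambda F/\Lambda=2\tau\cos\omega\,\sin x .$$
Let $\mathcal D=(w^+w^-)^{-1/2}\partial_x$. The first equation and (9) give
$$\mathcal D(b^\pm,p^\pm,q^\pm)=e^{\pm\lambda M/2}(p^\pm,q^\pm,v^\pm).$$
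The second gives $c_\pm=\Lambda e^{\chi^\pm}$. By the chain rule, $\mathcal DE=VE$ and
$$\mathcal D^2E=V^2E+c_+v^++c_-v^-=\Lambda\,\Sigma z-\lambda F=2\tau\cos\omega\;\Lambda\sin x .\tag{11}$$

The function $E$ is odd and periodic, so it vanishes at $0$ and $\pi$. Since $\cos\omega=O(\lambda)$, integrating (11) twice gives $\max|E|=O(\lambda\varepsilon)$.

If $\tau\ne0$, then $E$ is strictly convex or strictly concave on $[0,\pi]$ in the coordinate $\int(w^+w^-)^{1/2}dx$. It then has constant sign on $(0,\pi)$, so $\Phi\ne0$. Thus $\Phi=0$ forces $\tau=0$, and (11) gives $E\equiv0$. $\square$

### 4.4 Existence of noncircular solutions

Only one scalar equation remains. The following expansion is proved in the Appendix.

**Lemma 7.** *For $\varepsilon_0/2\le\varepsilon\le2\varepsilon_0$,*
$$\Phi(\varepsilon)=\frac{\varepsilon(\varepsilon_0^2-\varepsilon^2)}{4\kappa}+O(\varepsilon_0^4).$$

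**Theorem 2.** *Let $\rho=1$ and $r>0$. There are constants $N_0$ and $C$ such that, for every integer $N\ge N_0$, there exist uncountably many pairwise noncongruent, noncircular, real-analytic ambidextrous ovals with $N$-fold rotational symmetry and*
$$\max|R-r|\le CN^{-1},\qquad\max|R'|\le CN^{-1/4}.$$

*Proof.* For large $N$, Lemma 7 gives $\Phi(\varepsilon_0/2)>0>\Phi(2\varepsilon_0)$. By continuity, $\Phi$ vanishes at some $\varepsilon$ between these values. Lemmas 6 and 4 then give an ambidextrous oval.

By (9) and the estimate for $z$,
$$b=\varepsilon\cos x+O(\varepsilon^2),\qquad p=-\varepsilon\sin x+O(\varepsilon^2).\tag{12}$$
So $B$ is not constant, $B=\beta_0+O(N^{-1})$ and $B'=O(N^{-1/4})$. The bounds on $R=1/\sin B-1$ follow.

Different choices of $\zeta$ give different $\omega\in(0,\pi/2)$, hence different $\beta$. The rotation angle $2\beta$ in Lemma 4 is a congruence invariant, so the resulting ovals are pairwise noncongruent. $\square$

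## 5 Specific examples

### 5.1 Case A: ellipses and small turning radii

Suppose that, for some $\theta$,
$$R(\theta+s)>R(\theta-s)\qquad\text{for }0<s\le\max B .$$
Integrating (2) up to a maximizer for $h_+$ gives $h_+(\theta)<h_-(\theta)$. By (3), the oval is not ambidextrous.

For a noncircular ellipse with suitably chosen axes, $R$ is a strictly decreasing function of $\cos2\phi$, and the condition holds at $\theta=\pi/4$. So no noncircular ellipse is ambidextrous, whatever the turning radius.

For any noncircular oval, choose $\theta$ with $R'(\theta)>0$. Since $\max B\to0$ as $\rho\to0$, the condition holds for all small $\rho$. Hence only circles are ambidextrous for a sequence of turning radii tending to zero, and the ovals of Theorem 2 must depend on the vehicle.

### 5.2 Case B: one direction is faster from every distant configuration

The next result shows that the constant 1 in Theorem 1 cannot be increased.

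**Theorem 3.** *For every $\mu_0>1$ there is a real-analytic oval of steepness less than $\mu_0$ such that $T_+<T_-$ for all headings and all sufficiently large $|X|$. Its radius of curvature can be taken uniformly as close as desired to any given $r>0$.*

*Proof.* For a continuous $2\pi$-periodic function $S$, put
$$\mathcal ES(x)=\max_{y\in\mathbb R}\{S(y)-(y-x)^2/2\}.$$
We first find a trigonometric polynomial $S$ of mean zero with
$$\max|S''|<\mu_0,\qquad\mathcal ES(x)>\mathcal E(-S)(x+\pi)\quad\text{for all }x.\tag{13}$$

Fix $a\in(1,\mu_0)$. Define a $C^1$ function by $S_0(y)=\frac a2(\frac{\pi^2}4-y^2)$ for $|y|\le\pi/2$ and $S_0(y+\pi)=-S_0(y)$. Then $\mathcal ES_0(x)=\mathcal E(-S_0)(x+\pi)$.

At each point of $\pi/2+\pi\mathbb Z$, the $C^1$ function $y\mapsto\pm S_0(y)-(y-x)^2/2$ is strictly convex on one side, since $a>1$. Such a point is therefore never a maximizer. By periodicity and compactness, these points have a periodic neighbourhood on which both functions stay a fixed amount below their maxima, for all $x$.

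Choose a smooth periodic $f$ of mean zero that equals 1 outside this neighbourhood. For small $\sigma>0$,
$$\mathcal E\big(\pm(S_0+\sigma f)\big)=\mathcal E(\pm S_0)\pm\sigma .$$
Taking also $a+\sigma\max|f''|<\mu_0$, a sufficiently high Fejér mean of $S_0+\sigma f$ satisfies (13).

Now let $N$ be large and $\lambda=1/N$. Choose $\beta=\arcsin\frac1{1+r}+O(\lambda)$ with $2N\beta\equiv\pi\pmod{2\pi}$, and put $\kappa=\cot\beta$. Let $U$ be the primitive of $-\kappa S/\sin\beta$ with mean zero. Take the oval with support function
$$H(\phi)=\frac1{\sin\beta}-1+\lambda^3U(N\phi).$$
Then $R=H+H''=r+O(\lambda)$ and
$$B'=-R'\sin^2B/\cos B=S''(N\phi)+O(\lambda).$$
So $\mu<\mu_0$ for large $N$.

Since $\gamma=H\mathbf n+H'\mathbf t$, the expression in (1) equals
$$\frac{\cos s}{\sin\beta}+s\pm\lambda^2\kappa\,\frac{\sin s}{\sin\beta}\,S(N\theta\pm Ns)+O(\lambda^3).$$
The sum of the first two terms has its unique maximum at $s=\beta$, with second derivative $-\kappa$. Hence every maximizer is $\beta+O(\lambda)$, and Taylor's formula gives
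$$h_\pm(\theta)=\kappa+\beta+\lambda^2\kappa\,\mathcal E(\pm S)(N\theta\pm N\beta)+O(\lambda^3).$$
By (13), $h_+>h_-$ everywhere once $N$ is large. The conclusion follows from (3). $\square$

## 6 Conclusions

For a fixed turning radius, equality of the clockwise and counter-clockwise minimum times at all distant configurations does not characterize the circle, even among real-analytic ovals close to a given circle. Steepness below 1 forces ties on every sufficiently large circle around the target, and no larger constant does. The ambidextrous ovals constructed here are nearly circular and have a high order of symmetry. A classification of all ambidextrous ovals remains open.

## Appendix: Proof of Lemma 7

Here $\varepsilon$ is comparable to $\varepsilon_0$, so $\lambda=O(\varepsilon^4)$. Errors are uniform in $x$. Write $f_j$ for the coefficient of $\cos jx$ in an even function $f$, or of $\sin jx$ in an odd one. The estimates (12) hold for every solution given by Lemma 6.

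By property 2, $M=\kappa\Delta b+O(\varepsilon^2)$ in $\mathcal X^2$. Hence
$$\eta=\lambda\kappa b+O(\varepsilon^2)=O(\varepsilon^2),\qquad w=1+\eta+O(\varepsilon^4).$$
Next, $\Sigma p=E+\lambda A$ and $\Delta w$ are both $O(\lambda\varepsilon)$. So is $\Sigma b$, because it has mean zero and derivative $\Sigma(wp)$. Up to an error $O(\lambda\varepsilon)$, we may therefore evaluate $A$ and $M$ at $\lambda=0$, $b^-=-b^+$, $p^-=-p^+$. At $\lambda=0$ we have $\Delta k/\lambda=-(1+\kappa^2)\Delta b$. Thus (5) and (6) give
$$A(x-\omega)=\frac2\kappa\,b\,(\kappa^2+p)(1-p)+O(\lambda\varepsilon),\qquad M(x-\omega)=\frac2\kappa\,b\,(\kappa^2+p)+O(\lambda\varepsilon),$$
where $b$ and $p$ are evaluated at $x$.

We have $\sin(x-\omega)=-\cos x+O(\lambda)$ and $\sin2(x-\omega)=-\sin2x+O(\lambda)$. The functions $b$ and $bp^2$ are even, and $bp$ is odd. Using (12), we obtain
$$A_1=-2\kappa b_1+\frac2\kappa(bp^2)_1+O(\lambda\varepsilon)=-2\kappa b_1+\frac{\varepsilon^3}{2\kappa}+O(\varepsilon^4),$$
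$$M_2=-\frac2\kappa(bp)_2+O(\lambda\varepsilon)=\frac{\varepsilon^2}\kappa+O(\varepsilon^3).$$

The equation $\Delta\eta=\lambda M$ gives $-2\eta_2\sin2\delta=\lambda M_2$. By (8),
$$\eta_2=-\frac{\varepsilon^2}{4\kappa^2}+O(\varepsilon^3).$$
The coefficient of $\sin x$ in $b'=wp$ gives $-b_1=p_1+\varepsilon\eta_2/2+O(\varepsilon^4)$. Hence
$$p_1=-b_1+\frac{\varepsilon^3}{8\kappa^2}+O(\varepsilon^4).$$

Finally, $\Phi=2p_1\sin\delta/\lambda-A_1$, and (8) gives $\sin\delta/\lambda=\kappa-\varepsilon_0^2/(8\kappa)+O(\varepsilon^4)$. Therefore
$$\Phi=\frac{\varepsilon_0^2\,b_1}{4\kappa}+\frac{\varepsilon^3}{4\kappa}-\frac{\varepsilon^3}{2\kappa}+O(\varepsilon^4).$$
Since $b_1=\varepsilon+O(\varepsilon^2)$, the lemma follows. $\square$
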